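# A tight bound on the failure of Blackwell optimality in rational POMDPs with resets

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is Blackwell optimal if it is discount optimal for every discount factor $\gamma$ close to 1. A recent thesis of van Duijl states that a finite partially observable Markov decision process (POMDP) has such a policy whenever it has a *reset*: a fixed belief that follows every belief and action with probability at least $\delta>0$. We show that this fails already with two states, and we determine what can be guaranteed instead.

The *regret* of a policy is the optimal $\gamma$-discounted reward minus its own. Let $\tau(N)$ be the probability that a universal prefix-free machine outputs a number larger than $N$. This tends to zero more slowly than every computable sequence that decreases to zero. Put $N=\lfloor 1/(1-\gamma)\rfloor$. In every POMDP with rational data and a reset, some policy has regret $O(\tau(N))$. We construct one such POMDP in which every policy has regret at least $\tau(N)/5$ for all $\gamma$ close enough to 1. Its optimal average reward is computable, but its optimal bias is a computable number minus $\Omega/4$, where $\Omega$ is Chaitin's halting probability.

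We also prove that existence of a Blackwell optimal policy is $\Sigma^0_2$-complete for rational POMDPs with a reset. Finally, if two reset beliefs are allowed instead of one, there may be no policy whose regret tends to zero.

## 1 Introduction

A Markov decision process (MDP) models an agent that collects rewards by acting in a random environment. In a partially observable MDP (POMDP), the agent sees only signals about the state. It therefore acts on a *belief*, the conditional distribution of the state given its observations.

Over an infinite horizon, rewards are usually discounted by a factor $\gamma<1$. When there is no natural choice of $\gamma$, one wants a single policy that is good for all $\gamma$ near 1. In a finite MDP, one policy is exactly optimal for all such $\gamma$ [2], and it is called *Blackwell optimal*. In a POMDP, for every $\varepsilon>0$ some policy loses at most $\varepsilon/(1-\gamma)$ for all $\gamma$ near 1 [3]. These guarantees are far apart.

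Van Duijl [1] proposes a condition to close the gap. It asks for a *reset*, a fixed belief to which the process moves with probability at least $\delta$ in every step. Theorem 6.13 of [1] states that a Blackwell optimal policy then exists. The proof applies results of [4, 5], where the term has a weaker meaning: the policy must be at least as good as each competitor for $\gamma$ near 1, but how near may depend on the competitor. Definition 4.2 of [1] requires one threshold for all competitors.

This difference matters, since the theorem is false under that definition. We therefore ask how small the *regret* of one policy, its distance to the optimal discounted reward, can be made as $\gamma\to1$. Table 1 gives the answer. A POMDP is *rational* if all its probabilities and rewards are rational. The function $\tau$ is the tail of the series that defines Chaitin's $\Omega$ (Section 3.2).

| Model | Regret achievable by one policy as $\gamma\to1$ |
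|---|---|
| Finite MDPs | Eventually zero [2] |
| Rational POMDPs with a reset | Of order $\tau(\lfloor 1/(1-\gamma)\rfloor)$ in the worst case (Theorems 5.2 and 6.1) |
| Strongly revealing POMDPs | Need not tend to zero (Theorem 7.3) |
| All finite POMDPs | At most $\varepsilon/(1-\gamma)$, with a policy depending on $\varepsilon$ [3] |

Table 1: Guarantees for a single policy.

### Contributions

Our main result is a lower bound. We construct a rational POMDP with two actions and a reset in which every policy eventually has regret at least $\tau(\lfloor1/(1-\gamma)\rfloor)/5$. This includes randomised, history-dependent and uncomputable policies. We prove a matching upper bound, up to a constant factor, for every rational POMDP with a reset. So a reset makes vanishing regret possible, but guarantees no computable rate.

The same POMDP separates the first two terms in the expansion of the optimal discounted reward. The first term, the average reward, is computable for every rational POMDP with a reset. The second term, the bias, can be Martin-Löf random.

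We then consider other conditions for Blackwell optimality. Existence of a Blackwell optimal policy is $\Sigma^0_2$-complete, even for fixed dynamics with a reset and only the rational rewards as input. Hence no decidable condition characterises it. We also give a strongly revealing POMDP with three states that has no Blackwell optimal policy even in the weaker sense.

### Outline

Section 2 covers earlier work, and Sections 3 and 4 contain the definitions. Section 5 gives the two-state example and the upper bound. Section 6 proves the lower bound, and Section 7 treats other conditions. Sections 8 and 9 discuss what remains open and conclude.

## 2 Related work

For countable state spaces, it has been known since [6] that Blackwell's theorem can fail. [7] and [4, 5] prove existence results for the weaker notion, on countable and Borel state spaces respectively. [8] gives conditions under which a countable MDP has a stationary policy whose regret tends to zero. We therefore do not regard the qualitative part of our upper bound as new. Our proof of it starts from the reduction in [9] of a model with a reset to a discounted model.

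On the algorithmic side, [10] shows that the optimal average reward of a general POMDP cannot be approximated. It can be approximated for ergodic blind MDPs [11], under a Doeblin condition on beliefs [12], and for strongly revealing POMDPs [13], a class introduced in [14]. Exact comparison with a threshold remains undecidable for ergodic blind MDPs [11]. These results concern the leading term of the discounted value. We show that, even with a reset, the next term cannot be approximated to arbitrary precision.

For finite MDPs and perfect-information games, [15] gives explicit bounds on the discount factor beyond which optimal policies are Blackwell optimal. For robust MDPs, [16] gives both existence results and counterexamples. To our knowledge, no earlier work determines the worst-case regret for POMDPs with a reset, or the complexity of deciding whether a POMDP has a Blackwell optimal policy.

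Our construction uses two known devices. One is the simulation of integer matrices by stochastic ones [17]. The other is the encoding of Diophantine equations in probabilistic automata, as in [18]. Two further precedents are [19], where isolation of a cut-point is shown to be $\Sigma^0_2$-complete, and [20], where a computable function has an uncomputable derivative. The step we add is a way to fine an optimising agent exactly when a Diophantine equation of its own choosing is solvable.

## 3 Preliminaries

### 3.1 Notation

We write $\Delta(S)$ for the distributions on $S$, and $\mathbf e_s$ for the point mass at $s$. The set $\mathbb N$ contains 0. For a finite or infinite binary word $w$, let $0.w=\sum_i2^{-i}w_i$, and let $w|\ell$ be its prefix of length $\ell$. Throughout,
$$h=1-\gamma,\qquad N_\gamma=\lfloor 1/h\rfloor .$$

### 3.2 Computability theory

A real number is *computable* if an algorithm approximates it to any requested precision. A sequence of reals is computable if one algorithm does so for all its terms. Let $W_0,W_1,\dots$ be the standard list of computably enumerable (c.e.) subsets of $\mathbb N$. A set is $\Sigma^0_2$ if it has the form $\{e:\exists i\,\forall j\ C(e,i,j)\}$ with $C$ decidable. The set $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [21].

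**Proposition 3.1** (Davis, Putnam, Robinson and Matiyasevich [22]). *For every c.e. set $X\subseteq\mathbb N^j$ there is an integer polynomial $D$ such that $x\in X$ if and only if $D(x,y)=0$ for some tuple $y$ of natural numbers.*

Fix an optimal universal prefix-free machine $U$ with outputs in $\mathbb N$, and define
$$\mathbf m(x)=\sum_{p:\,U(p)=x}2^{-|p|},\qquad \Omega=\sum_{x}\mathbf m(x),\qquad \tau(N)=\sum_{x>N}\mathbf m(x).$$

**Proposition 3.2** (Levin and Chaitin, see [23]). *If $(a_x)$ is a computable sequence of nonnegative reals with finite sum, then there is a constant $C$ with $a_x\le C\,\mathbf m(x)$ for all $x$. The number $\Omega\in(0,1)$ is Martin-Löf random, and in particular not computable.*

We need the following standard consequences.

**Lemma 3.3.**

*(a) If $f$ is a computable non-increasing sequence with finite limit $f_\infty$, then $f(N)-f_\infty=O(\tau(N))$.*

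*(b) If moreover $f_\infty=0$, then $f(N)=o(\tau(N))$.*

*(c) There is a computable non-increasing sequence of rationals $\alpha_N\in[0,1]$ with limit $\alpha=1-\Omega$ and $\alpha_N-\alpha\ge\tau(N)$.*

*Proof.* For (a), apply Proposition 3.2 to $a_x=f(x-1)-f(x)$ and sum over $x>N$. For (b), apply (a) to $\sqrt f$. For (c), let $1-\alpha_N$ be the sum of $2^{-|p|}$ over the programs $p$ of length at most $N$ that halt within $N$ steps with output at most $N$. These sums increase to $\Omega$, and the $N$-th sum omits every program counted in $\tau(N)$. □

## 4 The Model

### 4.1 Partial observability

We use the model of [1].

**Definition 4.1** (POMDP). A POMDP is a tuple $(S,A,P,r,Z,O,\mathbf b_0)$. The sets $S$, $A$ and $Z$ of states, actions and observations are finite. The other components are the transition function $P:S\times A\to\Delta(S)$, the reward function $r:S\times A\to\mathbb R$, the observation function $O:S\to\Delta(Z)$ and the initial belief $\mathbf b_0\in\Delta(S)$.

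After each action, the agent receives an observation of the new state. It does not see the rewards. A *policy* maps each history of actions and observations to a distribution over actions.

Let $\mathcal B$ be the countable set of beliefs reachable from $\mathbf b_0$ by Bayes' rule. The *belief MDP* has state space $\mathcal B$, rewards $\bar r(\mathbf b,a)=\sum_s\mathbf b(s)r(s,a)$, and transition probabilities $\mathcal P(\mathbf b,a,\mathbf c)$. Each distribution $\mathcal P(\mathbf b,a,\cdot)$ has finite support. We write $\mathcal PW(\mathbf b,a)=\sum_{\mathbf c}\mathcal P(\mathbf b,a,\mathbf c)W(\mathbf c)$. The deterministic belief-based policies form the set $\Pi_{DB}=A^{\mathcal B}$.

A POMDP *has a reset* if it satisfies the following assumption from [1].

**Assumption 1.** *For some $\mathbf b'\in\mathcal B$ and $\delta>0$, the bound $\mathcal P(\mathbf b,a,\mathbf b')\ge\delta$ holds for all $\mathbf b\in\mathcal B$ and $a\in A$.*

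By decreasing $\delta$, we may take it rational and smaller than 1.

### 4.2 Reward measures

Let $V^\pi_\gamma(\mathbf b)=\mathbb E_\pi[\sum_{t\ge0}\gamma^tr_t]$ be the discounted reward from belief $\mathbf b$, and let $V^*_\gamma(\mathbf b)$ be its supremum over all policies. We omit the argument when it is $\mathbf b_0$. The *regret* of $\pi$ is
$$\mathrm{Reg}_\gamma(\pi)=V^*_\gamma-V^\pi_\gamma .$$

**Definition 4.2.** A policy $\pi$ is *Blackwell optimal* if $\mathrm{Reg}_\gamma(\pi)=0$ for all $\gamma$ in some interval $(\gamma_0,1)$. It is *weakly Blackwell optimal* if, for each policy $\pi'$, we have $V^\pi_\gamma\ge V^{\pi'}_\gamma$ on some interval $(\gamma_0(\pi'),1)$.

If $V_\gamma^*=g/h+B+o(1)$ as $\gamma\to1$, we call $g$ the *optimal gain*, or average reward, and $B$ the *optimal bias*.

We use two standard facts about discounted MDPs with countably many states, finite action sets and bounded rewards [24, Section 6.2]. The optimal value is the unique bounded solution of the Bellman equation. A stationary policy that attains the maximum in that equation is optimal from every state.

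For any policy $\pi$ and bounded $W:\mathcal B\to\mathbb R$, telescoping gives
$$V^\pi_\gamma-W(\mathbf b_0)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(\bar r(\mathbf b_t,a_t)+\gamma\mathcal PW(\mathbf b_t,a_t)-W(\mathbf b_t)\big).\tag{1}$$
Define $\mathrm{gap}_\gamma(\mathbf b,a)=V^*_\gamma(\mathbf b)-\bar r(\mathbf b,a)-\gamma\mathcal PV^*_\gamma(\mathbf b,a)$, which is nonnegative. Then (1) yields
$$\mathrm{Reg}_\gamma(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,\mathrm{gap}_\gamma(\mathbf b_t,a_t).\tag{2}$$
So $\pi$ is optimal for $\gamma$ exactly when it almost surely uses only actions with gap zero. This property passes to any deterministic policy that only chooses actions to which $\pi$ gives positive probability. Hence, if some policy is optimal on an interval of discount factors, then so is a deterministic one.

## 5 Regret in POMDPs with a reset

### 5.1 A first example

We begin by showing that Theorem 6.13 of [1] does not hold with a threshold that is uniform over competitors.

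**Theorem 5.1.** *There is a rational POMDP with two states, two actions, two observations and strictly positive transition probabilities that satisfies Assumption 1 and has no Blackwell optimal policy.*

*Proof.* The states are 0 and 1, and $\mathbf b_0=\mathbf e_0$. The actions are as follows.

| Action $a$ | $P(0,a,1)$ | $P(1,a,1)$ | $r(0,a)$ | $r(1,a)$ |
|---|---|---|---|---|
| keep | $1/6$ | $1/2$ | $0$ | $1$ |
| harvest | $1/6$ | $1/6$ | $-1/2$ | $2$ |

State 0 emits $o$ or $\bot$ with equal probability, and state 1 always emits $\bot$. In each step, $o$ occurs with probability at least $1/4$ and reveals state 0. So Assumption 1 holds.

Identify a belief with the probability $x$ of state 1. After keep and $\bot$, it becomes $\chi(x)=(2+4x)/(7+2x)$. After harvest and $\bot$, it becomes $\chi(0)$. The reachable beliefs are thus $x_n=\chi^n(0)$, and they increase strictly to the fixed point $1/2$. The belief can be $x_n$ or larger only if the last $n$ observations were $\bot$. At any time and under any policy, this has probability at most $(3/4)^n$.

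Let $W$ be the value of always keeping. It is affine in $x$, with slope $\sum_t(\gamma/3)^t=3/(3-\gamma)$. The bracket in (1) is zero for keep. For harvest it equals
$$\mathrm{Adv}_\gamma(x)=-\frac12+\frac{3x}2-\frac{\gamma x}{3-\gamma}=x-\frac12+\frac{3hx}{2(3-\gamma)}.$$
On reachable beliefs, $\mathrm{Adv}_\gamma(x)\le x-\frac12+h<h$. If $h<\frac12-x_n$, only beliefs above $x_n$ give positive terms in (1). These terms then total at most $\sum_t\gamma^th(3/4)^n=(3/4)^n$. So the total of the positive terms tends to zero as $\gamma\to1$.

Suppose $\pi$ harvests at some time $t$ and belief $x$ with probability $p>0$. The corresponding term in (1) tends to $p(x-\frac12)<0$. Hence $\pi$ is strictly worse than always keeping for all $\gamma$ near 1.

Suppose instead that $\pi$ almost surely never harvests, so that $V_\gamma^\pi=W(0)$. For every $\gamma<1$ there is an $n$ with $\mathrm{Adv}_\gamma(x_n)>0$. By (1), harvesting exactly at $x_n$ is then strictly better than $\pi$. In neither case is $\pi$ Blackwell optimal. □

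The proof also shows that always keeping is weakly Blackwell optimal, in agreement with [4, 5].

### 5.2 The upper bound

**Theorem 5.2.** *Every POMDP satisfying Assumption 1 has a policy $\pi^*\in\Pi_{DB}$ whose regret tends to zero as $\gamma\to1$. Its optimal gain and bias exist. If the POMDP is rational, then the optimal gain is computable and $\mathrm{Reg}_\gamma(\pi^*)=O(\tau(N_\gamma))$.*

A weakly Blackwell optimal policy is eventually at least as good as $\pi^*$, so it satisfies the same bound. We prove the theorem by expressing the best possible regret through one monotone function $\psi$. The lower bound will use this function too.

#### 5.2.1 Helper lemmas

Following [9], we remove the reset and define the transition kernel
$$Q(\mathbf b,a,\mathbf c)=\frac{\mathcal P(\mathbf b,a,\mathbf c)-\delta\,\mathbf 1[\mathbf c=\mathbf b']}{1-\delta}.$$
For $\sigma\in\Pi_{DB}$, let $Q_\sigma$ and $\bar r_\sigma$ be the induced kernel and reward. For $\gamma\in[0,1]$, including $\gamma=1$, put
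$$F^\sigma_{\mathbf b}(\gamma)=\sum_{t\ge0}\gamma^t(1-\delta)^t\,(Q_\sigma^t\bar r_\sigma)(\mathbf b),\qquad F_{\mathbf b}(\gamma)=\max_{\sigma\in\Pi_{DB}} F^\sigma_{\mathbf b}(\gamma).$$
These are the values of the MDP with kernel $Q$ and discount factor $\gamma(1-\delta)$. Let $K=2\max|r|/\delta^3$. Termwise differentiation bounds the first two derivatives of $F^\sigma_{\mathbf b}$ by $K$ in absolute value. In particular, $F_{\mathbf b}$ is $K$-Lipschitz.

**Lemma 5.3.** *For $\gamma<1$ and $\sigma\in\Pi_{DB}$,*
$$V^\sigma_\gamma(\mathbf b)=F^\sigma_{\mathbf b}(\gamma)+\frac{\gamma\delta}{h}F^\sigma_{\mathbf b'}(\gamma),\qquad V^*_\gamma(\mathbf b)=F_{\mathbf b}(\gamma)+\frac{\gamma\delta}{h}F_{\mathbf b'}(\gamma),$$
$$\mathrm{gap}_\gamma(\mathbf b,a)=F_{\mathbf b}(\gamma)-\bar r(\mathbf b,a)-\gamma(1-\delta)\sum_{\mathbf c}Q(\mathbf b,a,\mathbf c)F_{\mathbf c}(\gamma).$$

*Proof.* Let $f$ be bounded on $\mathcal B$, and put $W=f+(\gamma\delta/h)f(\mathbf b')$. Since $1+\gamma/h=1/h$,
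$$\gamma\mathcal PW(\mathbf b,a)-W(\mathbf b)=\gamma(1-\delta)Qf(\mathbf b,a)-f(\mathbf b).$$
So $f$ solves the evaluation equation or the Bellman equation for $Q$ exactly when $W$ solves the corresponding equation for $\mathcal P$. The same identity gives the formula for the gap. □

The last formula extends the gap continuously to $\gamma=1$. Call $a$ *conserving* at $\mathbf b$ if $\mathrm{gap}_1(\mathbf b,a)=0$. Every belief has a conserving action.

For $h\in(0,1]$, define
$$\varphi(h)=\frac{F_{\mathbf b'}(1-h)-F_{\mathbf b'}(1)}h+\frac{Kh}2 .$$
Each function $h\mapsto F^\sigma_{\mathbf b'}(1-h)+Kh^2/2$ is convex, and hence so is their maximum. The function $\varphi$ is the difference quotient of this maximum at 0. It is therefore non-decreasing, and it is at least $-K$. Put
$$L=\lim_{h\downarrow0}\varphi(h),\qquad\psi(h)=\varphi(h)-L .$$
Then $\psi(h)\downarrow0$ as $h\downarrow 0$, and
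$$F_{\mathbf b'}(\gamma)=F_{\mathbf b'}(1)+hL+h\psi(h)-Kh^2/2.\tag{3}$$

**Lemma 5.4.** *Some $\pi^*\in\Pi_{DB}$ satisfies $\mathrm{Reg}_\gamma(\pi^*)\le\delta\psi(h)+2Kh$ for all $\gamma\in(0,1)$.*

*Proof.* Take $\gamma_n=1-h_n\uparrow1$, and let $\sigma_n$ attain $F_{\mathbf b}(\gamma_n)$ for all $\mathbf b$. As $\mathcal B$ is countable and $A$ is finite, we may assume that $\sigma_n$ converges pointwise to some $\pi^*$.

Each coefficient $(Q^t_\sigma\bar r_\sigma)(\mathbf b)$ depends on finitely many values of $\sigma$. So $F_{\mathbf b}^{\sigma_n}$ and its derivative converge uniformly on $[0,1]$ to $F_{\mathbf b}^{\pi^*}$ and its derivative. In particular, $F^{\pi^*}_{\mathbf b}(1)=F_{\mathbf b}(1)$ for all $\mathbf b$. By the Lipschitz bounds, $F_{\mathbf b_0}(\gamma)-F^{\pi^*}_{\mathbf b_0}(\gamma)\le2Kh$.

Taylor's theorem gives
$$F_{\mathbf b'}(\gamma_n)=F^{\sigma_n}_{\mathbf b'}(\gamma_n)\le F_{\mathbf b'}(1)-h_n(F^{\sigma_n}_{\mathbf b'})'(1)+Kh_n^2/2 .$$
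Subtracting $F_{\mathbf b'}(1)$, dividing by $h_n$ and taking the limit shows that $L\le-(F^{\pi^*}_{\mathbf b'})'(1)$. A second use of Taylor's theorem now gives
$$F^{\pi^*}_{\mathbf b'}(\gamma)\ge F_{\mathbf b'}(1)+hL-Kh^2/2 .$$
By (3), $F_{\mathbf b'}(\gamma)-F^{\pi^*}_{\mathbf b'}(\gamma)\le h\psi(h)$. Lemma 5.3 finishes the proof. □

**Lemma 5.5.** *Every policy $\pi$ satisfies $\mathrm{Reg}_\gamma(\pi)\ge\gamma\delta(\psi(h)-Kh)$ for all $\gamma$ close enough to 1.*

*Proof.* Suppose that at some time $t$, with probability $p>0$, the policy is at a belief $\mathbf b$ and takes a non-conserving action $a$. By (2), its regret is at least $\gamma^tp\,\mathrm{gap}_\gamma(\mathbf b,a)$. This has a positive limit, while the claimed bound tends to zero.

Otherwise $\pi$ almost surely takes only conserving actions. Fix $\gamma$, and let $\sigma\in\Pi_{DB}$ be $\gamma$-optimal in the belief MDP restricted to conserving actions. Then (1), with $W=V^\sigma_\gamma$, gives $V^\pi_\gamma\le V^\sigma_\gamma$.

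Since $\sigma$ is conserving, $F^\sigma_{\mathbf b'}(1)=F_{\mathbf b'}(1)$. Together with $F^\sigma_{\mathbf b'}\le F_{\mathbf b'}$, this implies $-(F^\sigma_{\mathbf b'})'(1)\le L$. Hence
$$F^\sigma_{\mathbf b'}(\gamma)\le F_{\mathbf b'}(1)+hL+Kh^2/2 .$$
By (3), $F_{\mathbf b'}(\gamma)-F^\sigma_{\mathbf b'}(\gamma)\ge h\psi(h)-Kh^2$. The claim follows from Lemma 5.3 and $F_{\mathbf b_0}\ge F^\sigma_{\mathbf b_0}$. □

#### 5.2.2 Proving the upper bound

*Proof of Theorem 5.2.* Lemma 5.4 gives a policy with vanishing regret. Lemma 5.3 and (3) show that the optimal gain and bias exist, with
$$g=\delta F_{\mathbf b'}(1),\qquad B=F_{\mathbf b_0}(1)-g+\delta L.\tag{4}$$

Now let the POMDP be rational. Reachable beliefs are rational vectors, and $Q$ can be evaluated exactly. For rational $\gamma\in[0,1]$, backward induction over $j$ steps approximates $F_{\mathbf b'}(\gamma)$ within $\max|r|\,(1-\delta)^j/\delta$. So $g$ is computable, and $N\mapsto\varphi(1/N)$ is a computable non-increasing sequence with limit $L$.

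Since $h\le1/N_\gamma$, Lemma 3.3(a) gives $\psi(h)\le\varphi(1/N_\gamma)-L=O(\tau(N_\gamma))$. It also gives $h=O(\tau(N_\gamma))$. Insert both bounds in Lemma 5.4. □

## 6 The lower bound

The rate in Theorem 5.2 uses nothing about $\varphi$ except that it is computable and monotone. We now show that a finite POMDP can nevertheless attain it.

**Theorem 6.1.** *There is a rational POMDP with two actions and rewards in $[-1,1]$, satisfying Assumption 1 with $\delta=1/4$, such that every policy $\pi$ has*
$$\mathrm{Reg}_\gamma(\pi)\ge\tau(N_\gamma)/5$$
*for all $\gamma$ in some interval $(\gamma_0(\pi),1)$. Its optimal bias is a computable number minus $\Omega/4$, and is therefore Martin-Löf random.*

The idea is as follows. Let $\alpha_s\downarrow\alpha$ be computable. Between two resets the agent writes a binary number $0.w$, for which it earns about $h\cdot0.w$. It is fined if $0.w>\alpha$, but the fine is exponentially small in the first index $s$ with $0.w>\alpha_s$. A policy with vanishing regret can never accept a fine, so it writes at most $\alpha$. A policy chosen for one $\gamma$ can afford to write $\alpha_{N_\gamma}$.

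The difficulty is to impose the fine. An optimising agent will volunteer to be rewarded for a solution of a Diophantine equation, but not to be fined for one. We therefore reward it for refuting each *non-solution*, by an amount that does not depend on the bits it wrote. A solution then costs it exactly one such reward.

### 6.1 The construction

Let $R\subseteq\{0,1\}^*\times\mathbb N$ be c.e. Call a word $v$ *forbidden* if $(v,s)\in R$ for some $s$. We code words by natural numbers: the empty word has code 0, and $n(va)=2n(v)+1+a$.

By Proposition 3.1, there is an integer polynomial $D(n,y_1,\dots,y_k)$ such that
$$(v,s)\in R\iff D(n(v),y)=0\text{ for some }y\in\mathbb N^k\text{ with }y_1=s .$$
Replace the coefficients of $D$ by their absolute values, square the result, and call this polynomial $T$. Then $D(n,y)^2\le T(u,y)$ whenever $0\le n\le u$ and $y\in\mathbb N^k$.

We use integer *registers* $x=(n,u,y_1,\dots,y_k,z,c)$ and the polynomial
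$$f(x)=1-2\big(D(n,y)^2-1-z\big)^2-2\big(c-T(u,y)\big)^2 .$$
It equals 1 if $z=D(n,y)^2-1$ and $c=T(u,y)$. Otherwise it is at most $-1$. The registers will be functions of the observed history and are not part of the state.

**The visible part.** The actions are $a\in\{0,1\}$. The agent observes a *mode*. From every mode, the next mode is $\star$ with probability $1/4$. This is the reset. The remaining probability is divided as follows.

| Phase | Current mode | Next mode under action $a$ |
|---|---|---|
| Writing | $\star,\ \mathsf{wr}_0,\ \mathsf{wr}_1$ | $\mathsf{wr}_a$ with probability $1/2$; $\mathsf{ch}$ with probability $1/4$ |
| Challenge | $\mathsf{ch},\ \mathsf{ch}_1,\dots,\mathsf{ch}_k$ | each $\mathsf{ch}_i$ with probability $1/(2k)$; $\mathsf{re}$ with probability $1/4$ |
| Reply | $\mathsf{re},\ \mathsf{re}_0,\ \mathsf{re}_1$ | $\mathsf{re}_a$ with probability $1/2$; $\mathsf{claim}$ with probability $1/4$ |
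| End | $\mathsf{claim},\ \mathsf{idle}$ | $\mathsf{idle}$ with probability $3/4$ |

All registers are zero in mode $\star$. Otherwise they change only as follows:

- On entering $\mathsf{wr}_a$, set $n\leftarrow2n+1+a$ and $u\leftarrow2u+2$.
- On entering $\mathsf{ch}_i$, set $y_i\leftarrow y_i+1$.
- On entering $\mathsf{re}_a$, set $z\leftarrow z+a$ and $c\leftarrow c+1$.

After a word $v$ of length $\ell$ has been written, $n=n(v)$ and $u=u_\ell:=2^{\ell+1}-2\ge n(v)$. Note that $u$ depends only on the length of $v$.

**The hidden part.** Fix $d\ge\deg f$. Let $p(x)=(p_1(x),\dots,p_M(x))$ be the row vector of all monomials of degree at most $d$ in the registers, with $p_1=1$. Entering a mode $q\ne\star$ applies an affine integer map to $x$. It therefore replaces $p(x)$ by $p(x)E_q$, for an integer matrix $E_q$.

Let $\Lambda\ge2$ be an integer that bounds all entries of these matrices in absolute value, and put $\kappa=1/(M\Lambda)\le1/2$. On the set $H=\{1,\dots,M\}\times\{-1,1\}$, define the stochastic matrices
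$$\Theta_q\big((i,\epsilon),(i',\epsilon')\big)=\frac1{2M}\Big(1+\epsilon\epsilon'\,\frac{E_q(i,i')}\Lambda\Big).$$

**The POMDP.** The states are $s_\star=(\star,(1,1))$ and the pairs $(q,\eta)$ with $q\ne\star$ and $\eta\in H$. The initial belief is $\mathbf e_{s_\star}$, and the observation is the mode. In each step, the next mode $q'$ is drawn as above. If $q'=\star$, the next state is $s_\star$. Otherwise the hidden component moves according to $\Theta_{q'}$.

Write $f=\sum_if_ip_i$ and $\rho=1/\max(1,\max_i|f_i|)$. The reward for action $a$ is:

- $a/2$ in mode $\star$;
- $a/2-a'$ in mode $\mathsf{wr}_{a'}$;
- $a\rho\epsilon f_i$ in state $(\mathsf{claim},(i,\epsilon))$;
- zero in all other states.

We call this POMDP $\mathcal M_R$. It is rational, its rewards lie in $[-1,1]$, and it satisfies Assumption 1 with $\mathbf b'=\mathbf b_0$ and $\delta=1/4$. Here $K=128$.

### 6.2 Helper lemmas

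**Lemma 6.2.** *Suppose the mode is $\mathsf{claim}$, the last visit to $\star$ was $j$ steps ago, and the registers hold $x$. Given the history, action $a$ has expected reward $a\rho\kappa^jf(x)$.*

*Proof.* Let $\nu$ be the conditional distribution of the hidden component given the history, and put $\mu(i)=\nu(i,1)-\nu(i,-1)$. In mode $\star$, we have $\mu=(1,0,\dots,0)=p(0)$.

Given the history, neither the action nor the next mode depends on the hidden component. So entering a mode $q\neq\star$ replaces $\nu$ by $\nu\Theta_q$. From
$$\sum_{\epsilon'}\epsilon'\,\Theta_q\big((i,\epsilon),(i',\epsilon')\big)=\epsilon\kappa E_q(i,i')$$
we see that it replaces $\mu$ by $\kappa\mu E_q$. By induction, $\mu=\kappa^jp(x)$. The expected reward is $a\rho\sum_i\mu(i)f_i=a\rho\kappa^jf(x)$. □

In $\mathcal M_R$, the kernel $Q$ describes a step conditioned on no reset. Thus $F(\gamma):=F_{\mathbf b_0}(\gamma)$ is the largest expected discounted reward that can be collected before the first reset. We now compute it.

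A *challenge* is a word $\xi\in\{1,\dots,k\}^m$ with $m\ge0$. Let $y(\xi)$ count the occurrences of each letter. For $\ell\ge0$, and abbreviating $T=T(u_\ell,y(\xi))$, put
$$\omega_\gamma(\ell,\xi)=\frac\rho{64}\,2^{-\ell-T}(2k)^{-m}(\gamma\kappa)^{\ell+m+T+3}.$$
For finite words $v$ and infinite words $w$, define
$$G(\gamma)=\sum_{\ell,\xi}\omega_\gamma(\ell,\xi),\qquad \mathrm{Pen}_\gamma(v)=\sum_{\xi:\ D(n(v),y(\xi))=0}\omega_\gamma(|v|,\xi),$$
$$X_\gamma(w)=\sum_{i\ge1}\gamma^{i-1}2^{-i}w_i,\qquad J_\gamma(w)=hX_\gamma(w)-\sum_{\ell\ge0}\mathrm{Pen}_\gamma(w|\ell).$$

**Lemma 6.3.** *For $\gamma\in(0,1]$, the following hold.*

*(a) $G$ is smooth and convex, and $G(1)$ and $G'(1)$ are computable.*

*(b) $\mathrm{Pen}_\gamma(v)$ is non-decreasing in $\gamma$. It is positive exactly when $v$ is forbidden.*

*(c) Let $s_0\in\mathbb N$. If $(v,s)\in R$ implies $s\ge s_0$, then $\mathrm{Pen}_\gamma(v)\le2^{-s_0-1}(\gamma/4)^{|v|}$.*

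*(d) $0.w-h\le X_\gamma(w)\le0.w$.*

*Proof.* The sum of $2^{-\ell}(2k)^{-|\xi|}$ over all $(\ell,\xi)$ is 4. So $G$ is a power series whose $j$-th coefficient lies in $[0,2^{-j}]$. Only finitely many pairs $(\ell,\xi)$ contribute to each coefficient, so the coefficients can be computed. This gives (a). Part (b) follows from the choice of $D$.

For (c), every contributing challenge has length at least $y_1\ge s_0$. There are $k^m$ challenges of length $m$, so
$$\mathrm{Pen}_\gamma(v)\le\tfrac1{64}(\gamma/4)^{|v|}\sum_{m\ge s_0}2^{-m}.$$
For (d), use $1-\gamma^{i-1}\le(i-1)h$ and $\sum_i(i-1)2^{-i}=1$. □

**Lemma 6.4.** *For $\gamma\in(0,1]$, we have $F(\gamma)=G(\gamma)+\max_wJ_\gamma(w)$. More precisely, a deterministic policy that writes $w$ earns at most $G(\gamma)+J_\gamma(w)$ before the first reset. Some such policy, independent of $\gamma$, earns exactly this amount.*

*Proof.* While the writing phase lasts, the observations only repeat the agent's actions. A deterministic policy therefore determines an infinite word $w$, where $w_{\ell+1}$ is its action after $\ell$ bits have been written.

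This decision is reached with probability $2^{-\ell}$, at time $\ell$. Action $a$ pays $a/2$ at once. With probability $1/2$, it costs $a$ one step later. Its net discounted value is $ah/2$, so writing yields
$$\sum_{\ell\ge0}(\gamma/2)^\ell\,w_{\ell+1}\,h/2=hX_\gamma(w).$$

The only other rewards come from claims. Consider the event that, before any reset, exactly $\ell$ bits are written, the challenge is $\xi$ of length $m$, exactly $c$ reply bits are recorded, and $\mathsf{claim}$ is reached. Under every policy, its probability is $\frac1{64}2^{-\ell-c}(2k)^{-m}$. The claim then occurs at time $\ell+m+c+3$.

By Lemma 6.2, the claim has positive expected reward only if
$$c=T(u_\ell,y(\xi))\quad\text{and}\quad z=D(n(w|\ell),y(\xi))^2-1 .$$
So the pair $(\ell,\xi)$ contributes at most $\omega_\gamma(\ell,\xi)$. If $D(n(w|\ell),y(\xi))=0$, it contributes at most zero, because $z\ge0$.

Both bounds are attained. If $D\ne0$, then $0\le D^2-1\le T$. The agent replies with $D^2-1$ ones followed by zeros, and plays 1 in mode $\mathsf{claim}$ exactly when $c=T$. If $D=0$, it plays 0 in mode $\mathsf{claim}$. It can do so for all $(\ell,\xi)$ at once, since it knows both before replying.

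The claims thus yield $G(\gamma)-\sum_\ell\mathrm{Pen}_\gamma(w|\ell)$. Finally, the maximum over $w$ exists, because Lemma 6.3(c) with $s_0=0$ makes $J_\gamma$ continuous on the compact space of infinite words. □

### 6.3 Proving the lower bound

We first show that the regret can be made to decay as slowly as any computable monotone sequence converges.

**Proposition 6.5.** *Let $\alpha_0\ge\alpha_1\ge\cdots$ be a computable sequence of rationals in $[0,1]$ with limit $\alpha$, and let $R=\{(v,s):0.v>\alpha_s\}$. In $\mathcal M_R$, every policy $\pi$ satisfies*
$$\mathrm{Reg}_\gamma(\pi)\ge\tfrac14(\alpha_{N_\gamma}-\alpha)-33h$$
*for all $\gamma$ close enough to 1. The optimal bias is $\alpha/4$ plus a computable number.*

*Proof.* A word $v$ is forbidden exactly when $0.v>\alpha$. Write $J^*_\gamma=\max_wJ_\gamma(w)$. We first find $L$, and then bound $\psi$.

*First step.* A word $w$ with $0.w=\alpha$ has no forbidden prefix. So $J_1^*=0$, and $J^*_\gamma\ge h(\alpha-h)$ by Lemma 6.3(d).

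For the opposite bound, fix $\ell$. Take $\gamma\ge1/2$ so close to 1 that $h<\mathrm{Pen}_{1/2}(v)$ for each of the finitely many forbidden words $v$ of length $\ell$. If $w|\ell$ is forbidden, then $J_\gamma(w)<0$. If it is not, then $0.w\le\alpha+2^{-\ell}$. Hence $J^*_\gamma\le h(\alpha+2^{-\ell})$.

It follows that $J_\gamma^*/h\to\alpha$. By Lemma 6.4,
$$F(1)=G(1),\qquad L=\alpha-G'(1).$$
Equation (4) gives $B=\alpha/4+(3G(1)-G'(1))/4$. The second term is computable by Lemma 6.3(a).

*Second step.* Let $N=N_\gamma$, and choose $w$ with $0.w=\alpha_N$. If $v$ is a prefix of $w$ and $(v,s)\in R$, then $\alpha_s<0.v\le\alpha_N$, so $s\ge N+1$. By Lemma 6.3(c), the total penalty of $w$ is at most
$$2^{-N-1}\le2^{-1/h}\le2h^2 .$$
Therefore $J^*_\gamma\ge h\alpha_N-3h^2$. Convexity gives $G(\gamma)-G(1)\ge-hG'(1)$, and so
$$\psi(h)\ge J_\gamma^*/h-\alpha\ge\alpha_N-\alpha-3h .$$
Lemma 5.5, with $\delta=1/4$ and $K=128$, now shows that for $\gamma$ close to 1,
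$$\mathrm{Reg}_\gamma(\pi)\ge\tfrac{1-h}4(\alpha_N-\alpha-131h)\ge\tfrac14(\alpha_N-\alpha)-33h .\qquad\square$$

*Proof of Theorem 6.1.* Apply Proposition 6.5 to the sequence of Lemma 3.3(c). The regret of any policy is eventually at least $\tau(N_\gamma)/4-33/N_\gamma$. By Lemma 3.3(b), $1/N=o(\tau(N))$, so this eventually exceeds $\tau(N_\gamma)/5$.

Since $\alpha=1-\Omega$, the optimal bias is a computable number minus $\Omega/4$. Martin-Löf randomness is preserved by computable translations and nonzero rational scalings. □

## 7 Other conditions for Blackwell optimality

One could try to strengthen Assumption 1 so that it characterises Blackwell optimality, or to weaken it while keeping weak Blackwell optimality. We give a limit in each direction.

### 7.1 Deciding existence

**Theorem 7.1.** *The set of rational POMDPs that have a Blackwell optimal policy is $\Sigma^0_2$-complete. It remains so for one fixed tuple $(S,A,P,Z,O,\mathbf b_0)$ satisfying Assumption 1, with only the rational reward function as input.*

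We first reduce the question for $\mathcal M_R$ to a question about words.

**Lemma 7.2.** *$\mathcal M_R$ has a Blackwell optimal policy if and only if one word $w$ maximises $J_\gamma$ for all $\gamma$ close to 1.*

*Proof.* Apply the telescoping identity (2) to the MDP with kernel $Q$. By Lemma 5.3, its gaps are those of the belief MDP. So a policy earns $F(\gamma)$ before the first reset exactly when, almost surely, all its actions before that reset have gap zero.

If a Blackwell optimal policy exists, we may take it deterministic. Its gaps are zero for all $\gamma$ near 1, so by Lemma 6.4 its word maximises $J_\gamma$ for these $\gamma$.

Conversely, given such a word, use the policy of Lemma 6.4 and restart it after each reset. The belief after a reset is $\mathbf b_0$, so all its actions have gap zero. It is Blackwell optimal by (2). □

*Proof of Theorem 7.1.* For membership, recall that deterministic policies suffice. They form a computably compact space, a countable product of copies of $A$. For rational $\gamma$, the regret can be computed to any precision from the POMDP and finitely many values of the policy. The regret is also continuous in $\gamma$.

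For $j\ge2$, consider the deterministic policies with zero regret at all rational $\gamma\in(1-1/j,1)$. The complement of this set is a c.e. union of cylinders. By compactness, emptiness of the set is semi-decidable, uniformly in $j$ and the POMDP. A Blackwell optimal policy exists exactly when the set is nonempty for some $j$. This is a $\Sigma^0_2$ condition.

For hardness, put
$$R_e=\{(v,0):v\text{ ends in }1\text{ and }|v|\in W_e\}.$$
By Proposition 3.1, one polynomial $D(e,n,y)$ represents all these relations. So $k$ and $d$ can be chosen independently of $e$. Then only the rewards of $\mathcal M_{R_e}$ depend on $e$, and they do so computably. We show that the condition of Lemma 7.2 holds exactly when $W_e$ is finite.

Let $w^\circ_i=0$ for $i\in W_e$, and $w^\circ_i=1$ otherwise. A word has no forbidden prefix exactly when it is coordinatewise at most $w^\circ$. Among these words, $w^\circ$ maximises $J_\gamma$, and $J_\gamma(w^\circ)\ge0$.

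Suppose $W_e$ is finite. Then there are finitely many forbidden words. By Lemma 6.3(b), for $\gamma$ near 1 each has penalty larger than $h$. Every $w$ with a forbidden prefix then has $J_\gamma(w)<0$. So $w^\circ$ is a maximiser for all these $\gamma$.

Suppose $W_e$ is infinite, and that $w$ maximises $J_\gamma$ for all $\gamma$ near 1. It has no forbidden prefix, since otherwise $J_\gamma(w)$ would eventually be negative. Fix one such $\gamma<1$, take a positive $\ell\in W_e$, and change $w_\ell$ from 0 to 1. This creates exactly one forbidden prefix, of length $\ell$. By Lemma 6.3(c), $J_\gamma$ changes by at least
$$h\gamma^{\ell-1}2^{-\ell}-(\gamma/4)^\ell=(\gamma/2)^\ell\big(h/\gamma-2^{-\ell}\big).$$
This is positive for large $\ell$, a contradiction. □

The theorem also rules out an analogue of the threshold bounds in [15]. Suppose a total computable function assigned to each of these POMDPs an integer $j$ such that, if a Blackwell optimal policy exists, some policy is optimal on $(1-1/j,1)$. By the membership argument, non-existence would then be semi-decidable. This contradicts $\Sigma^0_2$-completeness.

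### 7.2 Revealing POMDPs

Section 6.1.1 of [1] compares Assumption 1 with *strongly revealing* POMDPs, in which every state can emit an observation that identifies it. For average optimality, [1] also uses condition (UB): the differences $|V_\gamma^*(\mathbf b)-V_\gamma^*(\mathbf c)|$ are bounded uniformly in $\gamma$ and $\mathbf b,\mathbf c\in\mathcal B$. These two conditions cannot replace Assumption 1, even together.

**Theorem 7.3.** *There is a strongly revealing rational POMDP with three states and three actions that satisfies (UB) and has the following properties.*

*(a) For two fixed beliefs $\mathbf b',\mathbf b''$, we have $\mathcal P(\mathbf b,a,\mathbf b')+\mathcal P(\mathbf b,a,\mathbf b'')\ge1/8$ for all $\mathbf b\in\mathcal B$ and $a\in A$.*

*(b) For every policy $\pi$ there is a $\sigma\in\Pi_{DB}$ with $\liminf_{\gamma\to1}(V^\sigma_\gamma-V^\pi_\gamma)>0$.*

*In particular, no policy is weakly Blackwell optimal, and no policy has regret tending to zero.*

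*Proof.* The states are $1$, $-1$ and $0$, and $\mathbf b_0=\mathbf e_1$. The actions are the guesses $1$ and $-1$, and stop. In a state $s\ne0$, the guess $a$ pays $as-2/3$, after which the state changes sign with probability $1/4$. Stopping pays zero and leads to state 0, which is absorbing and pays zero.

State 0 is always revealed. The other states are revealed with probability $1/2$, and otherwise emit a common blank signal. So the POMDP is strongly revealing, and (a) holds with $\mathbf e_1$ and $\mathbf e_0$.

Let $y(\mathbf b)=\mathbf b(1)-\mathbf b(-1)$ and $\Phi=\frac43|y|$. Before stopping, $|y|$ is a power of $1/2$, and hence positive. A guess changes $|y|$ to $1$ or to $|y|/2$ with equal probability. For a guess before stopping, we thus have
$$\bar r=ay-\tfrac23,\qquad\mathcal P\Phi=\tfrac23+\tfrac13|y| .$$
Define the loss $\lambda=\Phi-\bar r-\mathcal P\Phi$. It equals $|y|-ay\ge0$ for such a guess, $\Phi>0$ at the moment of stopping, and zero afterwards. By (1),
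$$V^\pi_\gamma=\tfrac43-\mathbb E_\pi\sum_t\gamma^t\lambda(\mathbf b_t,a_t)-h\,\mathbb E_\pi\sum_t\gamma^t\,\mathcal P\Phi(\mathbf b_t,a_t).\tag{5}$$
The same identity from another belief gives $V^*_\gamma(\mathbf b)\le\Phi(\mathbf b)\le4/3$. Stopping at once gives $V_\gamma^*(\mathbf b)\ge0$. So (UB) holds.

If $\pi$ stops with positive probability, the first sum in (5) stays bounded away from zero as $\gamma\to1$. If it almost surely never stops, the last term subtracts at least $2/3$. In both cases, $\limsup_{\gamma\to1}V^\pi_\gamma<4/3$.

Let $\sigma_n$ guess the sign of $y$ until $|y|=2^{-n}$, and then stop. It stops almost surely, and its only loss is $\frac432^{-n}$ at that moment. The last term of (5) tends to zero, so $V^{\sigma_n}_\gamma\to\frac43(1-2^{-n})$. Taking $n$ large proves (b). □

## 8 Discussion

Our examples also apply to robust POMDPs, since a single transition function is an sa-rectangular and definable uncertainty set. Theorem 6.17 of [1] concerns finite-state controllers with a fixed memory bound. Every competitor used in the proof of Theorem 5.1 is a finite-state controller. So that memory bound cannot be dropped, even with two states and no model uncertainty. We have not addressed $\varepsilon$-Blackwell optimality for robust POMDPs, which [1] leaves open.

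The POMDP of Theorem 6.1 is large, because it contains a Diophantine representation of a computation. We do not know the smallest number of states at which computable rates fail, or the worst possible rate for rational POMDPs with two states.

## 9 Conclusion

A reset does not guarantee a Blackwell optimal policy in a finite POMDP. It does guarantee a policy whose regret tends to zero. For rational POMDPs, the worst-case order of this regret is exactly $\tau(\lfloor1/(1-\gamma)\rfloor)$, and the optimal bias can be uncomputable although the optimal gain is always computable. Existence of a Blackwell optimal policy is $\Sigma^0_2$-complete in this class. With two reset beliefs instead of one, even vanishing regret can fail.

## References

[1] N. van Duijl. *Average reward and Blackwell optimality in Robust POMDPs*. Master thesis, Radboud University Nijmegen, 2026.

[2] D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33(2):719–726, 1962.

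[3] D. Rosenberg, E. Solan, and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30(4):1178–1193, 2002.

[4] A. Hordijk and A. A. Yushkevich. Blackwell optimality in the class of stationary policies in Markov decision chains with a Borel state space and unbounded rewards. *Mathematical Methods of Operations Research*, 49(1):1–39, 1999.

[5] A. Hordijk and A. A. Yushkevich. Blackwell optimality in the class of all policies in Markov decision chains with a Borel state space and unbounded rewards. *Mathematical Methods of Operations Research*, 50(3):421–448, 1999.

[6] A. Maitra. Dynamic programming for countable state systems. *Sankhyā, Series A*, 27, 1965.

[7] R. Dekker and A. Hordijk. Average, sensitive and Blackwell optimal policies in denumerable Markov decision chains with unbounded rewards. *Mathematics of Operations Research*, 13(3):395–420, 1988.

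[8] R. Cavazos-Cadena and J. B. Lasserre. Strong 1-optimal stationary policies in denumerable Markov decision processes. *Systems & Control Letters*, 11, 1988.

[9] S. M. Ross. Non-discounted denumerable Markovian decision models. *Annals of Mathematical Statistics*, 39(2):412–423, 1968.

[10] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

[11] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583.

[12] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition, 2026. arXiv:2602.06480.

[13] A. Asadi, K. Chatterjee, and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives, 2026. arXiv:2609.01099.

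[14] M. Belly, N. Fijalkow, H. Gimbert, F. Horn, G. A. Pérez, and P. Vandenhove. Revelations: A decidable class of POMDPs with omega-regular objectives, 2024. arXiv:2412.12063.

[15] X. Allamigeon, S. Gaubert, J. Grand-Clément, and R. Katz. Sharper bounds on the thresholds for sensitive and Blackwell optimality, 2026. arXiv:2610.10295.

[16] J. Grand-Clément, M. Petrik, and N. Vieille. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.

[17] P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21:303–309, 1969.

[18] P. C. Bell. Polynomially ambiguous probabilistic automata on restricted languages. In *ICALP*, 2019.

[19] R. Chadha, A. P. Sistla, and M. Viswanathan. Probabilistic automata with isolated cut-points. In *MFCS*, 2013.

[20] J. Myhill. A recursive function, defined on a compact interval and having a continuous derivative that is not recursive. *Michigan Mathematical Journal*, 18:97–98, 1971.

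[21] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[22] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[23] R. G. Downey and D. R. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[24] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
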